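# Optimal leaks at the error threshold of Hebbian learning with uncorrelated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a linear neuron with $n$ synapses learns by Oja's rule, and that only a fraction $Q$ of each update reaches the intended synapse. The averaged weights then settle at an angle $\theta$ from the principal component of the input. This angle has been computed for a few particular patterns of leakage.

We ask how small it can be made by *any* doubly stochastic pattern, in the worst case over uncorrelated inputs whose largest variance exceeds the others by at least a fixed factor $\lambda>1$. For $1/n\le Q<1$ and $n\to\infty$, we determine the optimal $\tan^2\theta$ within a factor $1.39$. Outside one band of qualities, of width of order $n^{-2/3}$, we determine it within a factor $1+o(1)$. At Eigen's threshold $Q=1/\lambda$ the optimum is $(3+o(1))(\lambda^4/4n)^{1/3}$, whereas nearest-neighbor and all-to-all leaks keep a constant error. A symmetric pattern attains this optimum only if every synapse effectively has about $(\lambda^2n/2)^{1/3}$ neighbors. For $Q=q^n$ and $q\to1$, we also find the largest size at which a prescribed accuracy is possible, with a sharp second-order term.

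## 1 Introduction to the model and previous work

A linear neuron with weights $w\in\mathbb R^n$ receives inputs with correlation matrix $C$. Under Oja's rule [O], it extracts the principal component of $C$. The preprint [H] lets the Hebbian updates leak between synapses according to an error matrix $T$. This gives the averaged iteration

$$f^T(w)=w+\gamma\,[\,TCw-(w^\top Cw)\,w\,].$$

Fix $\lambda>1$, and let $n\ge3$ and $0<Q<1$. We work with the following classes.

- $\mathcal T_n(Q)$ consists of the irreducible, doubly stochastic $n\times n$ matrices whose diagonal entries all equal $Q$. Symmetry is not required. We write $T=QI+(1-Q)P$, where $P$ describes the geometry of the leaks.
- $\mathcal C_n$ consists of the diagonal matrices with one entry $c_k=\lambda$ and all other entries $c_j\in(0,1]$. We call $C$ *flat* if all these other entries equal $1$.

Let $\mu$ be the Perron root of $TC$, and let $w>0$ be its Perron vector, scaled so that $w^\top Cw=\mu$. The differential of $f^T$ at this fixed point has eigenvalues $1-2\gamma\mu$ and $1+\gamma(\nu-\mu)$, where $\nu$ runs over the other eigenvalues of $TC$. So $w$ is attracting for small $\gamma$, and as in [H] we take it to be the learned vector. Its angle $\theta$ with the correct answer $e_k$ satisfies

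$$\tan^2\theta(T,C)=\sum_{j\ne k}w_j^2/w_k^2 .$$

Three geometries on a ring are compared in [H], for flat inputs:

- model 1, with leaks to the two nearest neighbors;
- model 2, with leaks that halve at each step of distance;
- model 3, with equal leaks to all synapses. We denote its matrix by $T_{\rm all}$.

Model 3 is solved there exactly. With $Q=q^n$, the loss of accuracy resembles Eigen's error catastrophe [E], and [H] closes by asking for a threshold that limits the size of a working network.

The later paper [RCA] studies models 1 and 3 further, and adds correlated inputs and the law $Q=1/(1+n\beta)$. The papers [RA] and [Ra] find bifurcations for negatively correlated inputs under all-to-all leaks. In Eigen's model, where the threshold $\lambda Q=1$ is classical, finite-size scaling is studied in [CF], and three particular mutation graphs are compared in [KS]. All these works fix the geometry in advance.

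Our purpose is to optimize over it. Define

$$W(T)=\sup_{C\in\mathcal C_n}\tan^2\theta(T,C),\qquad M_n(Q)=\inf_{T\in\mathcal T_n(Q)}W(T).$$

The answer is expressed through

$$\xi=\frac{1-\lambda Q}{1-Q},\qquad \alpha=\Big(\frac{2\lambda}{n}\Big)^{1/3}.$$

Note that $\xi<1$, and that $\xi>0$ exactly when the quality is below $1/\lambda$. Put

$$\Phi(\xi)=\begin{cases}\lambda^2/(n\xi^2), & \xi\le-\alpha,\\[2pt] \lambda\xi+\tfrac32\lambda\alpha, & -\alpha\le\xi\le0,\\[2pt] \max\{\tfrac32\lambda\alpha,\ n\xi^2\}, & \xi\ge0,\end{cases}$$

and

$$\kappa=\frac{z^2+2/z}{\max\{3,z^2\}},\qquad\text{where } z=\max\{1,\,2\xi/\alpha^2\}.$$

Then $1\le\kappa\le1+\frac{2}{3\sqrt3}<1.39$. Moreover $\kappa=1$ if $\xi\le\alpha^2/2$, and $\kappa\to1$ if $n^{2/3}\xi\to\infty$.

**Theorem 1.1.** *Fix $\lambda>1$.*

*(a) As $n\to\infty$, uniformly for $1/n\le Q<1$,*

$$(1-o(1))\,\Phi(\xi)\le M_n(Q)\le(1+o(1))\,\kappa\,\Phi(\xi).$$

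*The upper bound is achieved by symmetric circulant matrices.*

*(b) If $n\ge n_0(\lambda)$ and $\xi\le-(5\lambda/n)^{1/3}$, then $T_{\rm all}$ is the unique minimizer of $W$ on $\mathcal T_n(Q)$.*

So at high quality the accuracy of model 3 cannot be improved at all. At the threshold, its error can be reduced by a power of $n$.

**Theorem 1.2.** *Let $Q=1/\lambda$ and $n\to\infty$. Then*

$$M_n(Q)=(3+o(1))\Big(\frac{\lambda^4}{4n}\Big)^{1/3},$$

*while $W(T_{\rm all})\to\lambda$, and $W$ stays bounded away from zero for models 1 and 2. If symmetric matrices $T\in\mathcal T_n(Q)$ satisfy $W(T)=(1+o(1))M_n(Q)$, then, uniformly in $k$,*

$$\Big(\sum_jP_{jk}^2\Big)^{-1}=(1+o(1))\Big(\frac{\lambda^2n}{2}\Big)^{1/3}.$$

The left side is the effective number of neighbors of synapse $k$. It equals $m$ when the leak is shared equally among $m$ synapses.

The last theorem answers the question about size, for all geometries at once.

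**Theorem 1.3.** *Fix $\lambda>1$ and $\tau>0$. Let $Q=q^n$, and put*

$$n_*=\frac{\ln\lambda}{\ln(1/q)},\qquad K=\frac{\lambda-1}{\lambda\ln\lambda}.$$

*As $q\to1$, the largest $n$ for which some $T\in\mathcal T_n(Q)$ guarantees $\tan\theta\le\tau$ on all of $\mathcal C_n$ is*

$$n_*+(K\tau+o(1))\sqrt{n_*}.$$

*For $T_{\rm all}$ alone, the same formula holds with $\tau-\lambda/\tau$ in place of $\tau$. Both statements also hold for $Q=1/(1+n\beta)$ as $\beta\to0$, with $n_*=(\lambda-1)/\beta$ and $K=1$.*

Section 2 sets up the equations. Section 3 proves the lower bounds, section 4 gives the construction, and section 5 combines them.

## 2 An analysis of the learned vector

Put $N=n-1$. Norms are Euclidean, $\mathbf 1$ is the all-ones vector, and $J$ is the all-ones matrix. Implied constants may depend on $\lambda$.

Given $T$ and $C$, rescale $w$ so that $w_k=1/\lambda$, and set

$$u=Cw,\qquad h=(w_j)_{j\ne k},\qquad g=(Pu)_k>0 .$$

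Thus $u_k=1$ and $\tan^2\theta=\lambda^2\|h\|^2$. Define $\sigma$ and $s$ by

$$\mu=1+(1-Q)\sigma,\qquad s=1+\sigma .$$

**Lemma 2.1.** *We have $\sigma=\lambda g-\xi$ and $s>0$. For $j\ne k$,*

$$su_j\le sw_j\le(Pu)_j,\tag{1}$$

*with equalities if $C$ is flat.*

*Proof.* The eigenvector equation is $\mu w=Qu+(1-Q)Pu$. Its $k$-th coordinate gives $\sigma=\lambda g-\xi$, which exceeds $-1$. In the other coordinates, use $u_j\le w_j$ and $\mu-Q=(1-Q)s$. □

Let $b=(P_{jk})_{j\ne k}$ and $r=(P_{kj})_{j\ne k}$. Both are probability vectors. Let $P'$ be $P$ with row and column $k$ removed, so that

$$P'\mathbf 1=\mathbf 1-b,\qquad P'^\top\mathbf 1=\mathbf 1-r,\qquad \|P'\|\le1 .$$

For $v\in\mathbb R^N$, write $v^\circ$ for its projection orthogonal to $\mathbf 1$. Let $x$ be the mean of the entries of $h$, so that $h=x\mathbf 1+h^\circ$.

**Lemma 2.2.** *If $C$ is flat, then $\sigma>0$ and*

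$$sh=P'h+b,\qquad g=\langle r,h\rangle,\qquad x=\frac{1-g}{N\sigma},\qquad \tan^2\theta=\lambda^2\big(Nx^2+\|h^\circ\|^2\big).\tag{2}$$

*Proof.* Summing the coordinates of $\mu w=Tu$ gives $\mu\sum w_j=\sum u_j>\sum w_j$, so $\sigma>0$. The first identity is the equality case of (1), and the second is the definition of $g$. Summing the first gives $sNx=Nx-g+1$, which is the third. The fourth follows from orthogonality. □

We now revisit model 3. For flat inputs, the next formula is a rewriting of the solution in [H].

**Lemma 2.3.** *Let $Q\ge1/n$. Flat inputs are worst for $T_{\rm all}$, and $\tau_0=\sqrt{W(T_{\rm all})}$ satisfies*

$$\tau_0-\frac{\lambda}{\tau_0}=\sqrt N\,\xi-\frac1{\sqrt N}.\tag{3}$$

*In particular, $\tau_0^2\le\lambda^2/(N\xi^2)$ if $\xi<0$, and $\tau_0\le\sqrt N\xi+\sqrt\lambda$ if $\xi\ge0$.*

*Proof.* Write $T_{\rm all}=\delta I+\epsilon J$, with $\epsilon=(1-Q)/N$ and $\delta=Q-\epsilon\ge0$. The quantity $(\mu-\delta c_j)w_j=\epsilon\sum_iu_i$ is positive and independent of $j$. Hence, for $j\neq k$,

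$$\frac{w_j}{w_k}=\frac{\mu-\delta\lambda}{\mu-\delta c_j}.$$

This ratio is nondecreasing in $c_j$ and in $\mu$, and $\mu$ is nondecreasing in the entries of $C$. So flat inputs are worst.

For a flat input, $h=x_0\mathbf 1$ for some $x_0>0$, and $g=x_0$. By (2),

$$Nx_0(\lambda x_0-\xi)=1-x_0,\qquad \tau_0=\lambda\sqrt N\,x_0.\tag{4}$$

Eliminating $x_0$ gives (3). If $\xi<0$, then (3) gives $\lambda/\tau_0\ge\sqrt N|\xi|$. If $\xi\ge0$, then either $\tau_0\le\sqrt\lambda$ or $\lambda/\tau_0\le\sqrt\lambda$, and the last bound follows. □

## 3 Lower bounds for every error matrix

We test an arbitrary $T\in\mathcal T_n(Q)$ on two inputs. The first comes from the familiar ground-state device of prescribing a positive eigenvector and solving for the diagonal coefficients.

**Proposition 3.1.** *If $0<Q<1/\lambda$, then $W(T)\ge N\xi^2$.*

*Proof.* Choose any $k$. Set $\tilde w_k=1$ and $c_k=\lambda$, and for $j\ne k$ set

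$$\tilde w_j=\xi+(\lambda-1)P_{jk},\qquad c_j=\xi/\tilde w_j\in(0,1].$$

Since $\lambda-\xi=(\lambda-1)/(1-Q)$, we have

$$C\tilde w=\xi\mathbf 1+\frac{\lambda-1}{1-Q}\,e_k,\qquad TC\tilde w=\xi\mathbf 1+\frac{\lambda-1}{1-Q}\,Te_k=\tilde w .$$

The eigenvector $\tilde w$ is positive, so it is the Perron vector. Finally, $\tilde w_j/\tilde w_k\ge\xi$ for every $j\ne k$. □

The second input is flat. Call an index $k$ *admissible* if its row and column satisfy $\|r\|\le\|b\|$. The sums of $\|r\|^2$ and of $\|b\|^2$ over all $k$ are equal, so an admissible index exists. If $T$ is symmetric, every index is admissible.

**Lemma 3.2.** *For the flat input at an admissible index, $s\|h^\circ\|^2\ge g-2x$.*

*Proof.* By (2), $h_j\ge b_j/s$. Hence

$$(h_j-x)^2\ge\big(\max\{b_j/s-x,\,0\}\big)^2\ge b_j^2/s^2-2xb_j/s .$$

Summing gives $\|b\|^2/s\le s\|h^\circ\|^2+2x$. Therefore

$$g-x=\langle r,h^\circ\rangle\le\|b\|\,\|h^\circ\|\le\frac{\|b\|^2}{2s}+\frac{s\|h^\circ\|^2}{2}\le s\|h^\circ\|^2+x.\qquad\square$$

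**Proposition 3.3.** *Uniformly in $Q$ and $T$, we have $W(T)\ge(1-o(1))\,\Phi(\min\{\xi,0\})$.*

*Proof.* On $\sigma>0$, the convex function $\lambda\sigma+\lambda^2/(n\sigma^2)$ has its minimum $\frac32\lambda\alpha$ at $\sigma=\alpha$. It follows that

$$\lambda(\sigma+\xi)+\frac{\lambda^2}{n\sigma^2}\ge\Phi(\min\{\xi,0\})\qquad\text{whenever }\sigma>0\text{ and }\sigma\ge-\xi.\tag{5}$$

Take the flat input at an admissible index. We may assume that $\tan^2\theta\le\frac32\lambda\alpha$, since otherwise the claim holds. Then $g\le\|h\|=O(n^{-1/6})$.

Suppose first that $\sigma\le n^{-1/12}$. Then $s=1+o(1)$, and $x=\sigma Nx^2/(1-g)=o(Nx^2)$. By (2) and Lemma 3.2,

$$\tan^2\theta\ge(1-o(1))\,\lambda^2(g+Nx^2)\ge(1-o(1))\Big(\lambda(\sigma+\xi)+\frac{\lambda^2}{n\sigma^2}\Big).$$

Since $\sigma+\xi=\lambda g>0$, inequality (5) applies.

Suppose instead that $\sigma>n^{-1/12}$. Then $\xi=\lambda g-\sigma=-(1-o(1))\sigma$, which is less than $-\alpha$ for large $n$. Hence

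$$\tan^2\theta\ge\lambda^2Nx^2\ge(1-o(1))\frac{\lambda^2}{n\xi^2}=(1-o(1))\,\Phi(\xi).\qquad\square$$

At high quality, the same input gives an exact result.

*Proof of Theorem 1.1(b).* Put $t=-\xi\ge(5\lambda/n)^{1/3}$. For large $n$ we have $Q>1/\lambda\ge1/n$, so Lemma 2.3 applies. Suppose that $W(T)\le W(T_{\rm all})$, and take the flat input at any admissible index. With $x_0$ as in (4),

$$Nx^2+\|h^\circ\|^2\le Nx_0^2,\qquad x_0\le\frac1{Nt}.$$

In particular $x\le x_0=o(1)$, and $g\le\|h\|\le1/(\sqrt N\,t)=o(1)$.

Let $X(y)=(1-y)/(N(\lambda y+t))$. For $y\ge0$ this function is strictly decreasing, and $|X'|\le(t+\lambda)/(Nt^2)$. By (2) and (4), $x=X(g)$ and $x_0=X(x_0)$. Thus $g\ge x_0\ge x$, and

$$\|h^\circ\|^2\le2Nx_0(x_0-x)\le\frac{2(t+\lambda)}{Nt^3}\,(g-x).\tag{6}$$

On the other hand, (2) gives $(sI-P')h^\circ=(1-x)b-\sigma x\mathbf 1$. Projecting orthogonally to $\mathbf 1$, we get

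$$(1-x)\|b^\circ\|\le(2+\sigma)\|h^\circ\|.\tag{7}$$

Admissibility is equivalent to $\|r^\circ\|\le\|b^\circ\|$, and $\sigma=t+o(1)$. Therefore

$$g-x=\langle r^\circ,h^\circ\rangle\le(1+o(1))(t+2)\|h^\circ\|^2 .$$

Substitute this in (6). The factor $2(t+\lambda)(t+2)/(Nt^3)$ decreases in $t$, so it is at most $\frac45+o(1)$. For large $n$ this forces $h^\circ=0$, and then (7) gives $b^\circ=r^\circ=0$.

So every admissible index has a uniform column and satisfies $\|r\|=\|b\|$. The sums of $\|r\|^2$ and $\|b\|^2$ over all indices agree, so no index can have $\|r\|>\|b\|$. All indices are therefore admissible, and $T=T_{\rm all}$. □

**Conclusion.** Propositions 3.1 and 3.3 together give the lower bound in Theorem 1.1(a).

## 4 A sparse error matrix and its worst input

Consider a simple $m$-regular graph on the $n$ synapses, with $m\ge2$. Let $P$ be its adjacency matrix divided by $m$. For $0<\eta\le1/4$, call the graph *$\eta$-mixing* if:

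1. $m\le\eta n$;
2. any two distinct vertices have at most $\eta m$ common neighbors;
3. $\|P-J/n\|\le\eta$.

Condition 3 makes the graph connected, so $QI+(1-Q)P\in\mathcal T_n(Q)$. Condition 2, applied to two neighbors of one vertex, gives $1/m\le\eta$.

Such graphs can be placed on a ring, by the standard random Cayley graph construction (compare [AR]).

**Lemma 4.1.** *Let $n$ be large, let $\eta=n^{-1/10}$, and let $n^{1/4}\le d\le n^{2/3}$. There is an $\eta$-mixing circulant graph on $\mathbb Z_n$ of degree $m\in[d,(1+\eta)d]$.*

*Proof.* Put $\ell=\lfloor(n-1)/2\rfloor$ and $p=(1+\eta/2)d/(2\ell)$. Let $X_1,\dots,X_\ell$ be independent Bernoulli variables of mean $p$. Join $j$ to $j\pm a$ whenever $X_a=1$. The adjacency eigenvalues are

$$\Lambda_i=2\sum_aX_a\cos(2\pi ai/n),\qquad i\in\mathbb Z_n.$$

Here $\Lambda_0=m$ has mean $(1+\eta/2)d$, and the other means are at most $2$ in absolute value. Each $\Lambda_i$ has variance at most $3d$, and its centered summands are bounded by $2$. Bernstein's inequality gives

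$$\Pr\big(|\Lambda_i-\mathbb E\Lambda_i|>\eta d/2\big)\le2\exp\Big(-\frac{(\eta d/2)^2}{6d+2\eta d/3}\Big)\le2e^{-\eta^2d/28}.$$

Since $\eta^2d\ge n^{1/20}$, the bounds on $m$ and conditions 1 and 3 hold with probability tending to one.

For $j\ne0$, a vertex $y$ is a common neighbor of $0$ and $j$ when both pairs $\{\pm y\}$ and $\{\pm(y-j)\}$ were selected. The two pairs coincide for at most two values of $y$. Every other $y$ contributes either zero or a product $X_aX_{a'}$ with $a\ne a'$.

Each variable occurs in at most four of these products, so each product shares a variable with at most six others. The products can therefore be split into seven classes, each consisting of independent variables. A class sum is dominated by a binomial variable of mean $np^2=o(\eta d)$. For large $n$, it reaches $\eta d/8$ with probability at most

$$\Big(\frac{8e\,np^2}{\eta d}\Big)^{\eta d/8}\le2^{-\eta d/8}.$$

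Take a union bound over $j$ and the classes. With probability tending to one, all numbers of common neighbors are at most $7\eta d/8+2\le\eta m$. □

It remains to control all inputs at once, including those that nearly silence the neighbors of the preferred synapse. Write $\xi_-=\max\{-\xi,0\}$.

**Proposition 4.2.** *Let $T=QI+(1-Q)P$ come from an $\eta$-mixing graph of degree $m$, and suppose that*

$$-\eta\le\xi\le\frac{m}{(1+6\eta)n}.$$

*Then*

$$W(T)\le\big(1+O(\sqrt\eta)\big)\Big[\frac{\lambda^2}{m}+\frac{\lambda^2}{n(\lambda/m+\xi_-)^2}\Big].$$

*Proof.* Fix $C\in\mathcal C_n$, with $c_k=\lambda$. Let $S$ be the set of neighbors of $k$, and let $B$ be the complement of $S\cup\{k\}$. Put $U=\sum_{j\ne k}u_j$. Note that $\sum_{j\in S}u_j=mg$, that $|\xi|\le\eta$, and that $s\ge1-\eta$.

**Step 1:** *A first bound on $U$.* Summing (1) over $j\ne k$ gives $sU\le U+1-g$, so

$$\sigma U\le1.\tag{8}$$

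Since $0<mg\le U$, it follows that $\sigma mg\le1$, whatever the sign of $\sigma$. Thus $(\lambda g-\eta)g\le1/m\le\eta$, and so $g=O(\sqrt\eta)$.

**Step 2:** *A test function.* Inequality (8) says little when $\sigma$ is small or negative. To cover that case, we weight (1) using the Green potential of $S$. Let

$$\varphi=\sum_{i\ge1}(P^i-J/n)\mathbf 1_S,\qquad\text{where }\mathbf 1_S=mPe_k.$$

At a vertex $j\ne k$, the first term lies in $[-\eta,\eta]$, by conditions 1 and 2. For $i\ge2$, the $i$-th term at $j$ equals

$$m\,\big\langle Pe_j,\ (P-J/n)^{i-1}Pe_k\big\rangle .$$

Its absolute value is at most $\eta^{i-1}$, because $\|Pe_j\|^2=\|Pe_k\|^2=1/m$. Hence $|\varphi_j|\le3\eta$ for all $j\ne k$.

Set $\chi=(1+3\eta)\mathbf 1-\mathbf 1_S-\varphi$. Telescoping gives $(I-P)\varphi=P\mathbf 1_S-\frac mn\mathbf 1$, so

$$(I-P)\chi=\frac mn\mathbf 1-\mathbf 1_S .$$

Also $\chi\ge0$ on $S$, and $1\le\chi\le1+6\eta$ on $B$.

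Let $\psi$ equal $\chi$ on $B$ and zero elsewhere. The neighbors of any $j\in B$ lie in $S\cup B$, where $\psi\le\chi$. Thus $(P\psi)_j\le\psi_j-m/n$. By the hypothesis on $\xi$, for $j\in B$,

$$s\psi_j-(P\psi)_j\ge\Big(\lambda g-\xi+\frac{m}{(1+6\eta)n}\Big)\psi_j\ge\lambda g+\xi_- .$$

Moreover $(P\psi)_k=0$, and $P\psi\le1+6\eta$ on $S$.

**Step 3:** *A bound on $U$ that does not depend on the input.* By (1) and the symmetry of $P$,

$$0\le\langle\psi,Pu-su\rangle=\langle P\psi-s\psi,u\rangle\le(1+6\eta)mg-(\lambda g+\xi_-)\sum_{j\in B}u_j .$$

Adding the contribution $mg$ of $S$ and using Step 1, we find

$$U\le(1+6\eta+\lambda g+\xi_-)\,\frac{mg}{\lambda g+\xi_-}=\frac{1+O(\sqrt\eta)}{\lambda/m+\xi_-/(mg)}.$$

If $\xi\ge0$ or $mg\le1$, this implies

$$U\le\frac{1+O(\sqrt\eta)}{\lambda/m+\xi_-}.\tag{9}$$

In the remaining case, $\sigma=\lambda g+\xi_->\lambda/m+\xi_-$, and (9) follows from (8).

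**Step 4:** *From $U$ to the angle.* Let $v=u-e_k$, so that $\|v\|\le\|h\|$ and

$$Pu=Pe_k+\frac Un\mathbf 1+(P-J/n)v .$$

By (1), $s\|h\|\le\|Pe_k+\frac Un\mathbf 1\|+\eta\|h\|$. Consequently

$$(1-2\eta)^2\|h\|^2\le\frac1m+\frac{2U}n+\frac{U^2}n\le\Big(1+\sqrt{\frac mn}\Big)\Big(\frac1m+\frac{U^2}n\Big).$$

Now insert (9) and $m/n\le\eta$, and multiply by $\lambda^2$. □

## 5 The optimal performance and the size limit

*Proof of Theorem 1.1(a).* Only the upper bound remains. If $\xi\le-\alpha$ or $\xi\ge n^{-2/5}$, Lemma 2.3 gives $W(T_{\rm all})\le(1+o(1))\Phi(\xi)$. In the two other ranges we apply Lemma 4.1 and Proposition 4.2, with $\eta=n^{-1/10}$. Their hypotheses hold for large $n$ with the following choices of $d$.

If $-\alpha\le\xi\le0$, define $d$ by $\lambda/d=\alpha+\xi+n^{-1/2}$. Then $\lambda/m=\alpha+\xi+o(\alpha)$, and

$$W(T)\le\lambda(\alpha+\xi)+\frac{\lambda^2}{n\alpha^2}+o(\alpha)=\Phi(\xi)+o(\alpha).$$

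This suffices, because $\Phi(\xi)\ge\lambda\alpha/2$ in this range.

If $0\le\xi\le n^{-2/5}$, take

$$d=(1+6\eta)\max\{\lambda/\alpha,\ n\xi\}=(1+6\eta)\,z\lambda/\alpha .$$

Then

$$W(T)\le(1+o(1))\Big(\frac{\lambda^2}m+\frac{m^2}n\Big)=(1+o(1))\,\frac{\lambda\alpha}2\Big(\frac2z+z^2\Big).$$

Here $\Phi(\xi)=\frac{\lambda\alpha}2\max\{3,z^2\}$, so the right side is $(1+o(1))\kappa\Phi(\xi)$. □

*Proof of Theorem 1.2.* Now $\xi=0$. The value of $M_n$ comes from Theorem 1.1(a), and the limit of $W(T_{\rm all})$ comes from (3).

For any geometry and any input, $\mu w_j\ge(1-Q)b_j$ and $\mu\le\lambda$. So $\tan\theta\ge(1-Q)\|b\|$. In models 1 and 2 the largest entry of $b$ is at least $1/4$, which keeps $W$ away from zero.

Finally, let $T$ be symmetric with $W(T)\le(1+o(1))\frac32\lambda\alpha$, and take the flat input at any index $k$. We have $r=b$ and $\sigma=\lambda g$, and $g\le\|h\|=o(1)$. By (2),

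$$\lambda^2Nx^2=\frac{1+o(1)}{ng^2}.$$

This quantity is $O(n^{-1/3})$, so $1/g=O(n^{1/3})$ and $x=O(n^{-2/3})=o(g)$.

Put $y=g/\|b\|^2$ and $a=\lambda g/\alpha$. Since $h\ge b/s$ entrywise, $y\ge1/s=1-o(1)$. By the Cauchy–Schwarz inequality,

$$\|h^\circ\|^2\ge\frac{(g-x)^2}{\|b\|^2}=(1-o(1))\,gy .$$

Substituting both estimates in the last identity of (2) gives

$$a^{-2}+2ay\le3+o(1).$$

The left side is at least $3y^{2/3}$, so $y\to1$. The function $a^{-2}+2a$ attains its minimum $3$ only at $a=1$, and tends to infinity at $0$ and $\infty$. So $a\to1$ as well. Thus $\|b\|^{-2}=y/g=(1+o(1))\lambda/\alpha$, uniformly in $k$, which is the claim. □

*Proof of Theorem 1.3.* For either law of $Q$, the parameter $\xi$ increases with $n$ and vanishes at $n=n_*$. Write $n=n_*+y\sqrt{n_*}$. For the first law $\lambda Q=\exp(-y\ln\lambda/\sqrt{n_*})$, and for the second $\xi=1-n_*/n$. In both cases, uniformly for bounded $y$,

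$$Q\to1/\lambda,\qquad \sqrt N\,\xi=y/K+o(1).\tag{10}$$

Fix a small $\varepsilon>0$. The quantity $\sqrt N\xi$ increases with $n$ beyond $n_*$. By (10) and Proposition 3.1, once $n_*$ is large, every size with $y\ge K\tau+\varepsilon$ fails for every geometry.

Now take a size with $y=K\tau-\varepsilon+o(1)$. Then $n^{2/3}\xi\to\infty$, and Theorem 1.1(a) gives $M_n(Q)\to(\tau-\varepsilon/K)^2<\tau^2$. So some geometry succeeds at this size.

For $T_{\rm all}$, the left side of (3) increases with $\tau_0$. By (10), for bounded $y$ the condition $\tau_0\le\tau$ becomes $y\le K(\tau-\lambda/\tau)+o(1)$. All sizes with $y\ge K\tau+\varepsilon$ were excluded above. □

## 6 Discussion and conclusions

The plots in [H] suggest that local leaks keep the accuracy from deteriorating as the network grows. Proposition 3.1 shows that this depends on the input. In model 1 with $\lambda Q<1$, it is enough to lower the variances of the two neighbors of the preferred synapse to $\xi/(\xi+\frac{\lambda-1}2)$. Then $\cos\theta\le1/(\xi\sqrt{n-1})$, although the gap between the two largest variances is unchanged when $n\ge4$. No doubly stochastic geometry escapes the catastrophe.

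Model 3 was chosen in [H] for its plausibility. It is also asymptotically optimal for every fixed $Q\ne1/\lambda$, but near the threshold sparse leaks do much better. At $Q=1/\lambda$, Proposition 4.2 bounds their error by approximately

$$\frac{\lambda^2}{m}+\frac{m^2}{n}.$$

The first term measures the wrong weight held by the $m$ neighbors. The second measures the wrong weight spread over the whole network. It grows with $m$, because a more diffuse leak returns less to the preferred synapse. Balancing the two terms gives the exponent $1/3$. At the size limit of Theorem 1.3, the construction uses about $\tau\sqrt n$ neighbors instead.

We have not determined the leading constant of $M_n(Q)$ when $\xi$ is a fixed multiple of $n^{-2/3}$ exceeding $\alpha^2/2$. There the two bounds differ by the factor $\kappa<1.39$. This band does not affect Theorems 1.2 and 1.3.

All our statements concern the equilibrium of the averaged rule. The lower bounds hold for any class of inputs containing $\mathcal C_n$, but the upper bounds are proved only for uncorrelated inputs. We do not claim that a dendrite can realize the graphs of section 4.
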